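# A sharp bound on non-tightness in Bayesian estimation of arbitrary PCFGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic context-free grammar may lose part of its probability mass to derivations that never end. Cohen and Johnson (2013) showed that Bayesian estimation almost surely avoids this loss when the grammar is linear. We extend their theorem to all context-free grammars. Under any Dirichlet prior and given any corpus of $n$ trees or strings, the posterior moments of $n$ times the lost mass are at most those of a $\chi^2$ variable with $\kappa$ degrees of freedom. The constant $\kappa$ is explicit, does not depend on the corpus, and is zero exactly for linear grammars. The constants in our moment inequality cannot be lowered, and the rate $1/n$ is optimal for every non-linear grammar. We also settle the conjecture of Cohen and Johnson that their three treatments of non-tightness are equally expressive. It holds for each fixed corpus size, and fails if one prior must serve for two corpus sizes.

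## 1 Introduction

A probabilistic context-free grammar (PCFG) generates a tree by rewriting nonterminals independently until none remain. The rewriting need not stop, so the total probability $Z$ of the finite trees can be smaller than one (Booth and Thompson, 1973). The PCFG is called *tight* when $Z=1$, and we call $1-Z$ its *missing mass*. For a fixed model the phenomenon is well understood. Etessami and Yannakakis (2009) decide tightness of a PCFG in polynomial time, and Du et al. (2023) characterize it for general language models.

Less is known when the rule probabilities are learned. Chi and Geman (1998) proved that maximum likelihood estimates are tight, whatever the grammar and the corpus. Cohen and Johnson (2013) took up the Bayesian question. They proved that a continuous prior, and therefore the posterior, is concentrated on tight PCFGs if the grammar is *linear*, meaning that no nonterminal derives two copies of itself. This covers hidden Markov models, but a single rule such as $\mathrm{NP}\to\mathrm{NP}\ \mathit{and}\ \mathrm{NP}$ puts a grammar outside its scope.

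The closest result for general grammars is due to Bottou and Viegas (2026, Theorem 5.4 and Eq. 7). If the rule counts of $n$ observed trees are smoothed by a vector $\alpha$ and normalized, they show that the resulting PCFG has $Z^n\ge e^{-\|\alpha\|_1}$. That PCFG is the mean of a Dirichlet posterior. A bound at the mean does not control the posterior itself: in Example 2 below the mean is tight, while the expected missing mass is bounded away from zero. We know of no earlier bound on the posterior missing mass that applies to all grammars.

We prove three things:

1. For every grammar, every Dirichlet prior and every corpus $D$ of $n$ sentences, parsed or not,
$$\mathrm E\big[(1-Z)^k\mid D\big]\le \mathrm P(Z<1\mid D)\prod_{j=0}^{k-1}\frac{\kappa+2j}{n+j}\qquad(k=1,2,\dots).$$
In particular the expected missing mass is at most $\kappa/n$. Here $\kappa\le 2|N|+\|\alpha\|_1$, where $N$ is the set of nonterminals. Nothing is assumed about the source or the length of the sentences. The case $\kappa=0$ is the theorem of Cohen and Johnson.

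2. The inequality is sharp, and there is a dichotomy. The worst-case expected missing mass is zero for linear grammars and of exact order $1/n$ for all others.

3. The three approaches to non-tightness proposed by Cohen and Johnson can simulate one another at any fixed corpus size. One of them is strictly more expressive than the others when the size is allowed to vary.

The proof of the first result combines the counting argument of Chi and Geman with integration by parts under the Dirichlet distribution. Enriquez and Sabot (2006) used such an integration by parts, together with killed Green functions, for random walks in Dirichlet environments. The new ingredients are two pointwise inequalities for branching processes (Lemmas 3 and 4). They bound the derivative terms uniformly over all rule probabilities, including critical ones.

## 2 PCFGs and missing mass

Let $G=(T,N,S,R)$ be a context-free grammar with terminals $T$, nonterminals $N$, start symbol $S$ and a finite set of rules $R$. Right-hand sides are arbitrary. We assume that every nonterminal occurs in some finite tree rooted at $S$, and we write $\mathcal T$ for the set of these trees. The rules expanding $A$ form the set $R_A$. A rule $r$ has left-hand side $A(r)$, and $B$ occurs $m_{rB}$ times on its right-hand side.

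Let $\Omega$ be the set of strictly positive vectors $\Theta=(\theta_r)$ with $\sum_{r\in R_A}\theta_r=1$ for all $A$. All priors in this paper live on $\Omega$. This is no restriction for *continuous* priors, that is, priors with a density. A tree $t$ that uses rule $r$ exactly $f_r(t)$ times has weight $\mu_\Theta(t)=\prod_r\theta_r^{f_r(t)}$. Let $Z_A(\Theta)$ be the total weight of the finite trees rooted at $A$, and put
$$Z=Z_S,\qquad Q=1-Z,\qquad \Omega^\perp=\{\Theta\in\Omega: Q(\Theta)>0\}.$$

The number $1-Z_A$ is the probability that a derivation from $A$ never ends. Grouping trees by height shows that $(Z_A)_{A\in N}$ is the limit of the iterates, started at zero, of the monotone map
$$F_\Theta(y)_A=\sum_{r\in R_A}\theta_r\prod_B y_B^{m_{rB}}.$$
Consequently,
$$y\ge0\ \text{ and }\ F_\Theta(y)\le y\quad\Longrightarrow\quad Z_A\le y_A\ \text{ for all }A.\tag{1}$$
The *mean matrix* is $M(\Theta)_{AB}=\sum_{r\in R_A}\theta_r m_{rB}$.

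**Definition 1** *A nonterminal $A$ is* recursive *if $A\Rightarrow^+\dots A\dots$, and* expansive *if $A\Rightarrow^+\dots A\dots A\dots$. Let $U$ be the set of nonterminals from which an expansive nonterminal is reachable in zero or more steps. Let $\nu$ be the number of recursive nonterminals in $U$.*

Thus $G$ is linear in the sense of Cohen and Johnson exactly when $U$ is empty, or equivalently when $\nu=0$. The next lemma is essentially their Lemma 1, and we include a short proof.

**Lemma 1** *If $A\notin U$, then $Z_A=1$ on $\Omega$.*

**Proof:** We use induction over the classes of mutually reachable nonterminals. Let $K$ be a class outside $U$, and assume the claim for all other classes reachable from it. A rule expanding a member of $K$ has at most one occurrence of a member of $K$ on its right-hand side, since otherwise its left-hand side would be expansive.

In a derivation started in $K$, the nodes with labels in $K$ therefore form a path. Their labels follow a finite Markov chain, which stops when a rule with no member of $K$ on its right-hand side is chosen. The chain can reach such a rule from every state, because every nonterminal has a finite tree. So it stops almost surely. The finitely many subtrees attached to the path are almost surely finite by induction. ■

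## 3 Dirichlet priors and the three approaches

For a positive vector $c$ indexed by rules, $\mathrm{Dir}(c)$ denotes the product over $A\in N$ of Dirichlet distributions with parameters $(c_r)_{r\in R_A}$. It is the law of
$$\theta_r=x_r\Big/\sum_{r'\in R_{A(r)}}x_{r'},\tag{2}$$
where the $x_r$ are independent Gamma variables with shapes $c_r$ and scale one.

A *corpus of size $n\ge1$* is an observation $D$ about $n$ finite trees $\mathbf t=(t_1,\dots,t_n)$. We describe it by a function $\ell_D:\mathcal T^n\to[0,1]$ that is not identically zero and does not depend on $\Theta$. For a treebank, $\ell_D$ is the indicator of one tuple. For a corpus of strings, it is the indicator that the trees have the given yields. Partial bracketings and noisy observations also have this form. The likelihood is
$$\mathrm P(D\mid\Theta)=\sum_{\mathbf t}\ell_D(\mathbf t)\prod_{i=1}^n\mathrm P(t_i\mid\Theta).$$

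Cohen and Johnson give three ways to make $\mathrm P(t\mid\Theta)$ a probability distribution.

- The **only-tight** approach uses $\mu_\Theta(t)$ and requires the prior to give $\Omega^\perp$ mass zero.
- The **renormalization** approach uses $\mu_\Theta(t)/Z(\Theta)$.
- The **sink-element** approach uses $\mu_\Theta(t)$ and gives the mass $Q(\Theta)$ to an extra outcome $\perp$.

They observe that the usual inference algorithms, such as the samplers of Johnson et al. (2007), implement the third. Until Section 8, "posterior" refers to the sink-element approach with prior $\mathrm{Dir}(\alpha)$. Given a treebank $\mathbf t$ with total rule counts $f(\mathbf t)$, this posterior is $\mathrm{Dir}(\alpha+f(\mathbf t))$.

**Definition 2** *The* divergence *of a vector $c$ indexed by rules is*
$$\operatorname{div}c(A)=\sum_{r\in R_A}c_r-\sum_{r\in R}c_r m_{rA}.$$
*For the prior $\mathrm{Dir}(\alpha)$, put*
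$$\Delta=\min\Big\{\|\alpha\|_1,\ \sum_{A\in U}\max\{0,-\operatorname{div}\alpha(A)\}\Big\},\qquad \kappa=2\nu+\Delta.$$

We have $\kappa=0$ if and only if $G$ is linear. The constant can be far smaller than the number of rules. Take the grammar with all rules in Chomsky normal form over $k$ nonterminals and $V\ge k^2$ terminals, and let every $\alpha_r$ equal $\alpha_0$. Then $\operatorname{div}\alpha(A)=\alpha_0(V-k^2)\ge0$, so $\kappa=2k$ for every $\alpha_0$.

Every nonterminal node of a finite tree is expanded, and is either the root or a child. Hence the counts $f=f(\mathbf t)$ of $n$ trees satisfy
$$\operatorname{div}f(S)=n,\qquad \operatorname{div}f(A)=0\quad(A\ne S).\tag{3}$$
This is the only property of the counts that the upper bound uses.

## 4 Inequalities for the partition function

In this section $U$ is nonempty, so $S\in U$. We treat the nonterminals outside $U$ as terminals and discard their rules. By Lemma 1 this does not change $Z_A$ for $A\in U$. It also does not change any divergence at $A\in U$, or whether $A$ is recursive, because a discarded rule contains no member of $U$. Sums below run over $U$ and the remaining rules.

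The function $Z$ need not be differentiable, so we damp it. (Bottou and Viegas use a similar damping to control the size of trees.) Fix $0<\varepsilon<1$, write $|t|$ for the number of rule applications in $t$, and define
$$z_A=\sum_{t\text{ finite, rooted at }A}(1-\varepsilon)^{|t|}\mu_\Theta(t),\qquad p_r(y)=(1-\varepsilon)\prod_By_B^{m_{rB}}.$$
Then $0<z_A\le1-\varepsilon$, and $z_A\uparrow Z_A$ as $\varepsilon\downarrow0$. As a power series in $\Theta$, $z_A$ converges absolutely whenever $(1-\varepsilon)\sum_{r\in R_B}|\theta_r|\le1$ for all $B$. It is therefore smooth on a neighborhood of the closure of $\Omega$.

With $z=(z_A)_{A\in U}$, put
$$z_r=p_r(z),\qquad q_A=1-z_A,\qquad g_r=z_{A(r)}-z_r.$$
Splitting trees at the root gives
$$z_A=\sum_{r\in R_A}\theta_rz_r,\qquad\text{that is,}\qquad\sum_{r\in R_A}\theta_rg_r=0.\tag{4}$$

Let $J_{AB}=\sum_{r\in R_A}\theta_r\,\partial_Bp_r(z)$, where $\partial_B=\partial/\partial y_B$. Since $p_r$ has nonnegative coefficients, $\sum_B\partial_Bp_r(z)\,q_B\le p_r(\mathbf 1)-p_r(z)$. Thus $Jq\le q-\varepsilon\mathbf 1$. As $q>0$, the spectral radius of $J$ is below one, and
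$$H=(I-J)^{-1}=\sum_{k\ge0}J^k$$
has nonnegative entries.

We view functions of $\Theta$ as functions of $x$ through (2), and write $L_r=x_r\,\partial/\partial x_r$. Let $r\in R_A$. Then $L_r\theta_{r'}=\theta_r(1_{r=r'}-\theta_{r'})$ for $r'\in R_A$, and $L_r\theta_{r'}=0$ for all other $r'$. Applying $L_r$ to the system (4) gives $(I-J)L_rz=-\theta_rg_re_A$, where $e_A$ is the unit vector at $A$. So
$$L_rz_B=-H_{BA}\,\theta_rg_r\qquad(r\in R_A).\tag{5}$$

Near criticality the entries of $H$ are unbounded as $\varepsilon\downarrow0$. We show that two particular sums of derivatives are nevertheless bounded above. We start with an inequality in one variable.

**Lemma 2** *Let $\varphi(s)=\sum_{k\ge0}a_ks^k$ with $a_k\ge0$ and $\sum_ka_k\le1$. For $0<s<1$,*
$$\varphi'(s)\,\big(s-\varphi(s)\big)\le2\left(\frac{1-\varphi(s)}{1-s}-\varphi'(s)\right).$$

**Proof:** Fix $s$. The claim is equivalent to
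$$(1-s)\varphi'(s)\le\Lambda(\varphi(s)),\qquad \Lambda(y)=\frac{2(1-y)}{2+s-y}=2-\frac{2(1+s)}{2+s-y}.$$
The left side is linear in $\varphi$, and $\Lambda$ is concave on $[0,1]$. Since $\varphi$ is a mixture of monomials and the zero function, Jensen's inequality reduces the claim to those cases. It is immediate for $\varphi=0$ and $\varphi=1$.

For $\varphi(s)=s^k$ with $k\ge1$, put $w=s^{(k-1)/2}$. The inequality of arithmetic and geometric means gives $(1-s^k)/(1-s)=\sum_{i<k}s^i\ge kw$. So the right side of the lemma is at least $2kw(1-w)$. The left side equals $ksw^2(1-w^2)$, which is no larger because $sw(1+w)\le2$. ■

**Lemma 3** *The sum $\sum_{r\in R_A}L_rg_r$ is at most $2$ for every $A$, and is zero if $A$ is not recursive. Hence $\sum_rL_rg_r\le2\nu$.*

**Proof:** Fix $A$. Consider the finite partial trees rooted at $B$ in which the nodes labeled $A$ are left unexpanded and all other nonterminal nodes are expanded. Give such a tree $t$ the weight $(1-\varepsilon)^{|t|}\mu_\Theta(t)s^k$, where $k$ is its number of leaves labeled $A$. Let $\psi_B(s)$ be the sum of these weights. In particular $\psi_A(s)=s$.

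Distinct partial trees of this kind describe disjoint events of the derivation process. So $\psi_B$ has nonnegative coefficients with sum at most one, and the same holds for $\varphi_r(s)=p_r(\psi(s))$. Cutting a finite tree at its topmost nodes labeled $A$ shows that $\psi_B(z_A)=z_B$, and thus $\varphi_r(z_A)=z_r$.

Since $z_A<1$, we may define
$$h_B=\psi_B'(z_A),\qquad b_r=\varphi_r'(z_A)=\sum_B\partial_Bp_r(z)\,h_B,\qquad b=\sum_{r\in R_A}\theta_rb_r.$$
For $B\ne A$ we have $\psi_B=\sum_{r\in R_B}\theta_r\varphi_r$, so $h_B=(Jh)_B$. Also $h_A=1$ and $(Jh)_A=b$. Therefore $(I-J)h=(1-b)e_A$, which means that $h_B=(1-b)H_{BA}$ for all $B$. The case $B=A$ shows that $b<1$.

For $r\in R_A$, equation (5) and the chain rule now give
$$L_rg_r=L_rz_A-\sum_B\partial_Bp_r(z)\,L_rz_B=\frac{(b_r-1)\,\theta_rg_r}{1-b}.$$
By (4),
$$\sum_{r\in R_A}L_rg_r=\frac1{1-b}\sum_{r\in R_A}\theta_rb_rg_r.$$
If $A$ is not recursive, then $b_r=0$ for all $r\in R_A$, and the sum vanishes. In general, Lemma 2 applied to $\varphi_r$ at $s=z_A$ gives
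$$b_rg_r\le2\left(\frac{1-z_r}{1-z_A}-b_r\right).$$
By (4), the average of the right side with weights $\theta_r$ is $2(1-b)$. ■

**Lemma 4** $\ \sum_rg_r\,L_rq_S\le q_S(2-q_S)$.

**Proof:** By (5), the left side is $(H\sigma)_S$, where
$$\sigma_A=\sum_{r\in R_A}\theta_rg_r^2=\sum_{r\in R_A}\theta_rz_r^2-z_A^2.$$
Write $z_B=e^{-u_B}$ with $u_B>0$. Then $-\log z_r\ge\sum_Bm_{rB}u_B$. The function $\sinh$ is increasing and superadditive on $[0,\infty)$, so
$$\sum_Bm_{rB}\,(z_B^{-1}-z_B)\le z_r^{-1}-z_r.$$
Put $w_B=1-z_B^2$. Multiplying by $z_r$ and using $\partial_Bp_r(z)=m_{rB}z_r/z_B$, we get $\sum_B\partial_Bp_r(z)\,w_B\le1-z_r^2$.

Averaging over $r\in R_A$ gives $(Jw)_A\le w_A-\sigma_A$, that is, $\sigma\le(I-J)w$. As $H$ is nonnegative, $(H\sigma)_S\le w_S=q_S(2-q_S)$. ■

The last lemma is the argument of Chi and Geman (1998) in our notation.

**Lemma 5** *If $f\ge0$ satisfies (3) and $c=\alpha+f$, then*
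$$-\sum_rc_rg_r\ge nq_S-\Delta-\varepsilon\|c\|_1.$$

**Proof:** The union bound gives $1-z_r\le\varepsilon+\sum_Bm_{rB}q_B$. Since $g_r=(1-z_r)-q_{A(r)}$, every nonnegative vector $a$ satisfies
$$\sum_ra_rg_r\le\varepsilon\|a\|_1-\sum_Aq_A\operatorname{div}a(A).$$
For $a=f$ the right side is $\varepsilon\|f\|_1-nq_S$. For $a=\alpha$ it is at most $\varepsilon\|\alpha\|_1+\sum_A\max\{0,-\operatorname{div}\alpha(A)\}$. We also have $\sum_r\alpha_rg_r\le\|\alpha\|_1$, because $g_r\le1$. Hence $\sum_r\alpha_rg_r\le\Delta+\varepsilon\|\alpha\|_1$. Adding the bounds for $f$ and $\alpha$ proves the lemma. ■

## 5 The bound in the supervised setting

We now combine the lemmas into a recursion for the moments of the missing mass. The counts are allowed to be real numbers.

**Proposition 1** *Let $f\ge0$ satisfy (3), and let $\Theta\sim\mathrm{Dir}(\alpha+f)$. For every real $\lambda>0$,*
$$(n+\lambda)\,\mathrm E[Q^{\lambda+1}]\le(\kappa+2\lambda)\,\mathrm E[Q^\lambda].\tag{6}$$

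**Proof:** If $U$ is empty, then $Q=0$ by Lemma 1. Otherwise we use the notation of Section 4, put $c=\alpha+f$, and represent $\Theta$ as in (2).

If $u$ is smooth and both $u$ and $L_ru$ are bounded, then integration by parts in $x_r$ gives
$$\mathrm E[L_ru]=\mathrm E[(x_r-c_r)\,u].$$
There are no boundary terms, because $x_r^{c_r}e^{-x_r}$ vanishes at $0$ and at $\infty$.

We apply this to $u=g_rq_S^\lambda$. The conditions hold because $z$ is smooth near the closure of $\Omega$, $q_S\ge\varepsilon$, and $|L_r\theta_{r'}|\le1$. By (2) and (4), $\sum_{r\in R_A}x_rg_r=0$ for every $A$. Summing over $r$ therefore gives
$$\mathrm E\Big[-q_S^\lambda\sum_rc_rg_r\Big]=\mathrm E\Big[q_S^\lambda\sum_rL_rg_r+\lambda q_S^{\lambda-1}\sum_rg_rL_rq_S\Big].$$
Lemma 5 bounds the left side from below, and Lemmas 3 and 4 bound the right side from above:
$$\mathrm E\big[q_S^\lambda\,(nq_S-\Delta-\varepsilon\|c\|_1)\big]\le\mathrm E\big[q_S^\lambda\,(2\nu+\lambda(2-q_S))\big].$$
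As $\varepsilon\downarrow0$ we have $q_S\to Q$ pointwise, and bounded convergence gives (6). ■

## 6 The bound in the unsupervised setting

Inequality (6) is linear in the distribution of $\Theta$, and its coefficients depend on the trees only through their number. It therefore survives when the trees are hidden. This gives our main result.

**Proposition 2** *For every grammar $G$, every prior $\mathrm{Dir}(\alpha)$, every corpus $D$ of size $n$ and every integer $k\ge1$,*
$$\mathrm E[Q^k\mid D]\le\mathrm P(\Omega^\perp\mid D)\prod_{j=0}^{k-1}\frac{\kappa+2j}{n+j}.\tag{7}$$
*In particular $\mathrm E[Q\mid D]\le\kappa/n$. Moreover, for every $\xi>0$,*
$$\mathrm P\left(Q>\frac{\kappa+2\sqrt{\kappa\xi}+2\xi}{n}\ \middle|\ D\right)\le\mathrm P(\Omega^\perp\mid D)\,e^{-\xi}.\tag{8}$$

**Proof:** The posterior is the countable mixture $\sum_{\mathbf t}\mathrm P(\mathbf t\mid D)\,\mathrm{Dir}(\alpha+f(\mathbf t))$. Every component satisfies (6), so the posterior does too.

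Write $p=\mathrm P(\Omega^\perp\mid D)$. As $\lambda\downarrow0$, $Q^\lambda$ tends to the indicator of $\Omega^\perp$, so (6) yields $n\,\mathrm E[Q\mid D]\le\kappa p$. Using (6) with $\lambda=1,\dots,k-1$ then gives (7).

If $\kappa=0$, then $Q=0$ and (8) is trivial. Otherwise $\prod_{j<k}(\kappa+2j)$ is the $k$th moment of $\chi^2_\kappa$. Summing the exponential series gives
$$\mathrm E\big[e^{\beta nQ}\,1_{Q>0}\mid D\big]\le p\,(1-2\beta)^{-\kappa/2}\qquad(0\le\beta<1/2).$$
The rest is the standard $\chi^2$ tail estimate (Laurent and Massart, 2000). Put $u=\sqrt{\xi/\kappa}$, $y=\kappa(1+2u+2u^2)$ and $\beta=(1-\kappa/y)/2$. Since $1+2u+2u^2\le e^{2u}$, Markov's inequality gives
$$\mathrm P(nQ>y\mid D)\le p\,e^{-(y-\kappa)/2}(y/\kappa)^{\kappa/2}\le p\,e^{-\kappa(u+u^2)+\kappa u}=p\,e^{-\xi}.\qquad■$$

The quantity $\mathrm E[Q\mid D]$ is the predictive probability of the sink element. It is also the expected total variation distance between a PCFG drawn from the posterior and its renormalization. Both are thus at most $\kappa/n$.

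The bounds also apply to the usual approximations of the posterior. The Gibbs sampler of Johnson et al. (2007) draws $\Theta$ from $\mathrm{Dir}(\alpha+f(\mathbf t))$ for its current parses $\mathbf t$. So the law of each such draw satisfies (6)–(8), whether or not the chain has mixed. The same is true of the variational posterior of Kurihara and Sato (2006), since expected counts satisfy (3).

Finally, suppose the density of a prior with respect to $\mathrm{Dir}(\alpha)$ lies in an interval $[a,b]$ with $a>0$. Its posterior is then at most $b/a$ times the Dirichlet posterior, so its expected missing mass is at most $b\kappa/(an)$.

## 7 Sharpness of the bound

We first show that no grammar beyond the linear ones admits a better rate.

**Proposition 3** *For every non-linear grammar $G$ and every prior $\mathrm{Dir}(\alpha)$ there is a $\delta>0$ with the following property. For each $n\ge1$, some treebank $\mathbf t$ of size $n$ has*
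$$\mathrm P(Q\ge\delta/n\mid\mathbf t)\ge\delta.$$
*Hence $\delta^2/n\le\sup_D\mathrm E[Q\mid D]\le\kappa/n$, where $D$ ranges over corpora of size $n$.*

**Proof:** We build a treebank whose posterior fluctuates around a critical PCFG at scale $1/n$.

*The treebank.* Let $A$ be expansive, and let $W$ be the set of nonterminals reachable from $A$. There is a partial tree rooted at $A$ with exactly two unexpanded leaves, both labeled $A$. For each rule expanding a member of $W$, take a copy of this partial tree and fill one of the two leaves with a finite tree that uses the rule. Stack these copies to get a partial tree $C$ with root $A$ and one unexpanded leaf $A$. Its count vector $\gamma$ has zero divergence, and $\gamma_r>0$ exactly when $A(r)\in W$.

Fix $t_0\in\mathcal T$ containing $A$. Take $n$ copies of $t_0$, and insert $n^2$ stacked copies of $C$ at a node labeled $A$ in one of them. The posterior is $\mathrm{Dir}(\alpha+nf(t_0)+n^2\gamma)$, which we represent as in (2). For the rules with $A(r)\in W$, the central limit theorem shows that the variables $n(x_r/n^2-\gamma_r)$ converge jointly to independent normal variables with means $f_r(t_0)$ and variances $\gamma_r$.

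*The spectral radius.* Let $K\subseteq W$ be the class of nonterminals mutually reachable with $A$. The restriction $M_K$ of the mean matrix to $K$ is irreducible. Its Perron eigenvalue $\rho(x)$ is therefore simple and depends smoothly on $x$. Also $\rho(x)=\rho(x/n^2)$.

Put $\gamma_B=\sum_{r\in R_B}\gamma_r$. A rule that expands a member of $W$ and produces a member of $K$ must expand a member of $K$. So $\operatorname{div}\gamma=0$ says that $(\gamma_B)_{B\in K}$ is a positive left eigenvector of $M_K$ at $x=\gamma$, with eigenvalue one. Thus $\rho(\gamma)=1$. Let $v>0$ be the right eigenvector with $\sum_{B\in K}\gamma_Bv_B=1$. The perturbation formula for a simple eigenvalue gives
$$\frac{\partial\rho}{\partial x_r}(\gamma)=\sum_{B\in K}m_{rB}v_B-v_{A(r)}\qquad(A(r)\in K).$$
Since finite trees exist, some rule expanding a member of $K$ produces no member of $K$. For that rule the derivative is nonzero. By the delta method, $n(\rho-1)$ has a nondegenerate normal limit. Hence $\mathrm P(\rho\ge1+1/n\mid\mathbf t)$ tends to a positive constant.

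*The missing mass.* Let $\tilde v$ be the right Perron vector of $M_K(\Theta)$, scaled so that its largest entry is one. By continuity there is a constant $v_0>0$ such that, with probability tending to one, all entries of $\tilde v$ are at least $v_0$. Suppose that this holds and that $\rho\ge1+1/n$.

Let $d$ be the greatest length of a right-hand side, and put $\eta=v_0/(d^2n)$. Define $y_B=1-\eta\tilde v_B$ for $B\in K$, and $y_B=1$ otherwise. For numbers $a_i\in[0,1]$ we have $\prod_i(1-a_i)\le1-\sum_ia_i+\frac12(\sum_ia_i)^2$. So for $B\in K$,
$$F_\Theta(y)_B\le1-\eta\rho\tilde v_B+\tfrac12d^2\eta^2\le y_B.$$
For $B\notin K$ the inequality $F_\Theta(y)_B\le y_B$ is trivial. By (1), $1-Z_A\ge v_0^2/(d^2n)$.

Now fix a branch of $t_0$ from the root to a node labeled $A$. Then $Q$ is at least $1-Z_A$ times the product of the probabilities of the rules along the branch. Each of these converges in probability to a positive constant, namely its relative frequency in $\gamma$ if its left-hand side is in $W$, and in $f(t_0)$ otherwise. This proves the claim for all large $n$.

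In particular $\Omega^\perp$ has positive Lebesgue measure, so every Dirichlet distribution gives it positive mass. Decreasing $\delta$ then covers the finitely many remaining values of $n$. ■

Proposition 3 shows that the sufficient condition of Cohen and Johnson is also necessary. It also explains why the extension must bound the missing mass. For a non-linear grammar, the probability $\mathrm P(\Omega^\perp\mid D)$ does not tend to zero uniformly over corpora.

Three examples address the constants. They use the fact that a nonterminal with rules $A\to AA\mid a$ has $1-Z_A=\max\{0,2-1/\theta\}$, where $\theta=\theta_{A\to AA}$.

**Example 1 (all moments).** Take $S\to SS\mid a$ with the uniform prior, so that $\nu=1$, $\Delta=0$ and $\kappa=2$. Given $n$ copies of the string $a$, we have $\theta\sim\mathrm{Beta}(1,n+1)$. Hence
$$\mathrm P(Q>y\mid\Omega^\perp,D)=\Big(1-\frac y{2-y}\Big)^{n+1}\qquad(0\le y\le1).$$
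At $y=\xi/n$ this is at most $e^{-\xi/2}$ and converges to $e^{-\xi/2}$. So, conditionally on non-tightness, $nQ$ converges to $\chi^2_2$ together with all its moments. For every $k$, the ratio of the two sides of (7) tends to one. In particular the coefficient $2$ of $\nu$ in (7) cannot be lowered.

**Example 2 (the number of nonterminals).** Take $S\to b\mid A_1\mid\dots\mid A_k$ and $A_i\to A_iA_i\mid a_i$. Let $\alpha_r=2\delta$ for the rules $A_i\to a_i$, and $\alpha_r=\delta$ otherwise. Then $\Delta=0$ and $\kappa=2k$. For any $n\ge k$, let the corpus contain each string $a_ia_i$ once and the string $b$ exactly $n-k$ times. Then $\theta_{A_i\to A_iA_i}\sim\mathrm{Beta}(1+\delta,2+2\delta)$, and as $\delta\downarrow0$,
$$\mathrm E[Q\mid D]\to\frac kn\int_{1/2}^1\Big(2-\frac1\theta\Big)\,2(1-\theta)\,d\theta=\frac kn\Big(\frac32-2\log2\Big)>\frac{\kappa}{18n}.$$
So linear growth in $\nu$ is necessary, even when $\|\alpha\|_1$ is arbitrarily small. The posterior mean has $\theta_{A_i\to A_iA_i}=1/3$ and is tight. Yet for $n=k$ and small $\delta$, the expected missing mass exceeds $1/9$.

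**Example 3 (the prior).** Take the rules $S\to b$, $S\to A$, $A\to AA$ and $A\to a$, with hyperparameters $1$, $d$, $\delta$ and $\delta^2$. Then $\nu=1$ and $\Delta\le d+\delta$. Given $n$ copies of $b$, the inequality $1-Z_A\ge2\theta-1$ yields
$$\mathrm E[Q\mid D]\ge\frac d{n+d+1}\cdot\frac{1-\delta}{1+\delta}.$$
Taking $\delta$ small, $d$ large and $n$ much larger than $d$ brings the ratio of $\mathrm E[Q\mid D]$ to $\kappa/n$ arbitrarily close to one. So the coefficient of $\Delta$ cannot be lowered either.

## 8 Comparing the three approaches

Proposition 2 does not carry over to the renormalization approach. In Example 1 the renormalized likelihood is $\max\{\theta,1-\theta\}^n$. Half of the posterior then lies on $\Omega^\perp$ for every $n$, and the expected missing mass tends to $1/2$. So the approaches can behave very differently under the same prior.

Cohen and Johnson (2013, Section 8) conjectured that a change of prior removes the differences, in the sense that each approach can reproduce the posterior over the parses of a string given by any other. This is the case $n=1$ of the next proposition.

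We use the map $\tau:\Omega\to\Omega$ of Chi (1999), defined by
$$(\tau\Theta)_r=\frac{\theta_r}{Z_{A(r)}}\prod_BZ_B^{m_{rB}}.$$
The factors $Z_B$ cancel along a tree, so $\mu_{\tau\Theta}(t)=\mu_\Theta(t)/Z(\Theta)$, and $\tau\Theta$ is tight. We write $\tau_*\pi$ for the law of $\tau\Theta$ when $\Theta\sim\pi$.

**Proposition 4** *Fix $n$. For every prior under one of the three approaches, each of the other two has a prior that gives the same posterior over trees for every corpus of size $n$. The new prior can be chosen independently of $n$ if the original approach is only-tight or renormalization. It is continuous if the original prior is.*

**Proof:** The posterior of $\mathbf t$ under a prior $\pi$ is proportional to
$$\ell_D(\mathbf t)\int\prod_i\mathrm P(t_i\mid\Theta)\,\pi(d\Theta).$$
For a prior concentrated on tight PCFGs, the integral is the same in all three approaches. It therefore suffices to convert any given prior into such a prior.

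For a renormalization prior $\pi$, the prior $\tau_*\pi$ gives the same integral for every $n$. For a sink-element prior $\pi$, put $\pi_n(d\Theta)=Z(\Theta)^n\pi(d\Theta)/C_n$, where $C_n=\int Z^n\,d\pi>0$. Then
$$\int\prod_i\mu_\Theta(t_i)\,(\tau_*\pi_n)(d\Theta)=\frac1{C_n}\int\prod_i\mu_\Theta(t_i)\,\pi(d\Theta),$$
and the constant $C_n$ cancels from the posterior.

For the last claim we show that $\tau^{-1}(X)$ is Lebesgue null whenever $X$ is. Choose for each nonterminal the top rule of a tree of least height, and give these rules probability one. At this point of the closure of $\Omega$, the matrix $M$ is nilpotent. So the polynomial $\det(I-M(\Theta))$ does not vanish identically on $\Omega$, and its zero set $X_0$ is null.

For $\Theta\notin X_0$, put $\Theta'=\tau\Theta$ and $y_A=1/Z_A(\Theta)$. Then $F_{\Theta'}(y)=y$. The Jacobian of $F_{\Theta'}$ at $y$ has entries $M(\Theta)_{AB}Z_B/Z_A$, so one is not among its eigenvalues. By the implicit function theorem, the pairs $(\Theta',y)$ obtained in this way are covered by the graphs of countably many smooth positive solutions $y^{(i)}(\Theta')$, each defined on an open subset of $\Omega$.

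We recover $\Theta$ by $\theta_r=\theta'_r\prod_By_B^{m_{rB}}/y_{A(r)}$. Hence $\tau^{-1}(X)\setminus X_0$ lies in a countable union of images of subsets of $X$ under smooth maps from open subsets of $\Omega$ to $\Omega$. It is therefore null. ■

A prior is normally chosen before the size of the corpus is known, so one would like to remove the dependence on $n$ for sink-element priors. This is impossible, even approximately, for the grammar that Cohen and Johnson use as their example.

**Proposition 5** *Let $G$ be $S\to SSS\mid SS\mid a$, and let $0<\eta<1/4$. There is a continuous sink-element prior $\pi$ with the following property. For every only-tight or renormalization prior, there is a corpus of one or two strings on which its posterior over trees is at total variation distance at least $1/2-2\eta$ from that of $\pi$.*

**Proof:** Write $\theta_1,\theta_2,\theta_3$ for the probabilities of the three rules, and consider the disjoint nonempty open sets
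$$V_1=\{\theta_2>\tfrac13,\ \theta_3>\tfrac13,\ \theta_1<\eta\theta_2^2\},\qquad V_2=\{\theta_3<\eta^2/81,\ 2\theta_2^2<\eta\theta_1\}.$$
Let the first string be $aaa$, and let $\Phi$ be the event that its parse uses the ternary rule. Given $\Theta$ and the strings, $\Phi$ has probability $\theta_1/(\theta_1+2\theta_2^2)$. This is below $\eta$ on $V_1$ and above $1-\eta$ on $V_2$.

Let $\pi$ be a mixture of the uniform distributions on $V_1$ and $V_2$. Choose the weights so that, given $aaa$, the posterior odds of $V_2$ against $V_1$ are $1/\eta$. Then
$$\mathrm P(\Phi\mid aaa)\ge\frac{1-\eta}{1+\eta}\ge1-2\eta.$$

A parse of $a^k$ has at most $2k-1$ rule applications, so there are at most $9^k$ such parses. On $V_2$ the string $a^k$ therefore has probability at most $9^k(\eta^2/81)^k\le\eta^29^{-k}$. On $V_1$ a single binary parse already has probability at least $9^{-k}$. So any second string $w$ lowers the odds of $V_2$ to at most $\eta$, and
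$$\mathrm P(\Phi\mid aaa,w)\le2\eta\qquad\text{for every }w=a^k,\ k\ge1.$$

Let $\mathrm P'$ come from an only-tight or renormalization prior. Under $\mathrm P'$ the probabilities of the possible second strings sum to one, so
$$\mathrm P'(\Phi\mid aaa)=\sum_w\mathrm P'(w\mid aaa)\,\mathrm P'(\Phi\mid aaa,w).$$
Hence some $w$ has $\mathrm P'(\Phi\mid aaa,w)\ge\mathrm P'(\Phi\mid aaa)$. Under $\mathrm P$, observing this $w$ lowers the probability of $\Phi$ by at least $1-4\eta$. So $\mathrm P$ and $\mathrm P'$ differ on $\Phi$ by at least $1/2-2\eta$ for one of the corpora $(aaa)$ and $(aaa,w)$. ■

## 9 Conclusion

We extended the theorem that Bayesian estimates of linear grammars are tight to a finite-sample bound for all context-free grammars. After any $n$ sentences, the posterior under a Dirichlet prior loses mass at most $\kappa/n$ in expectation, with a $\chi^2$ tail. The rate is optimal for every non-linear grammar, and the moment inequality is asymptotically attained by $S\to SS\mid a$.

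We also compared the three approaches of Cohen and Johnson. They define the same posteriors over trees at each fixed corpus size, once the prior may be changed. When a single prior must serve for all sizes, the only-tight and renormalization approaches remain equivalent, and the sink-element approach is strictly more expressive.

Our bound covers Dirichlet priors and priors with comparable densities. It does not cover the logistic normal prior, for which we leave the optimal rate open.
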